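# Certifying Non-Periodic Locomotion via Periodic Gaits of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Legged locomotion controllers are tuned on periodic gaits, but after deployment their contacts and gains switch without any period. This paper determines how long the periodic gaits must be for their guarantees to extend to every switching schedule. We consider linear error dynamics of order $d$ with $R$ independent rank-one switches, such as compliant contact forces and joint-level gains. We prove that schedules of period $p$ attain the worst-case growth rate over all schedules up to $O(\log(dRp)/p)$, with an absolute constant. The bound involves no norm, Lipschitz constant or dwell time. Its order is optimal when $d$ is large, and it fails by an exponential margin for general switched systems. Hence, a decay rate $\lambda$ on gaits of period $O(\lambda^{-1}\log(dR/\lambda))$ implies stability under arbitrary switching. If these gaits also perturb the feedback gains, the tracking constraint and near-optimality carry over as well.

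## 1 Introduction

Safe Bayesian optimization can tune the feedback gains of a legged robot directly on hardware. Widmer et al. [1] do this with contextual GoSafeOpt, where each context is a periodic gait. Their guarantees hold for one gait at a time, and they name non-periodic and unstructured gaits as a direction for future work.

Such gaits raise a structural question before any statistical one. A controller can be stable on every short periodic gait and still be destabilized by a longer pattern of switches. The Berger–Wang formula [6] shows that long enough periodic patterns expose any exponential instability. However, the best published uniform bound on the required period is cubic in the order of the system [9], and no general bound can be better than linear. This order counts actuator states, delays and flexible modes, so it is large and only roughly known.

This work shows that the period needs to grow only *logarithmically* when the switches are independent and each acts along one direction. A joint-level gain has this structure, and so does one component of a compliant contact force. The same class contains interval matrices and the time-varying sector uncertainties of absolute stability theory. The proof folds a long destabilizing schedule onto a short period, so that its different parts run at the same time.

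In summary, (*i*) we prove a Berger–Wang inequality whose error is logarithmic in the order and in the number of switches, (*ii*) we use it to reduce safe tuning for all non-periodic schedules to tuning on gaits of one short period, and (*iii*) we give lower bounds showing that the rate is optimal and that the assumptions cannot be dropped.

## 2 Related Work

**Safe tuning and gait transitions.** SafeOpt with contexts [3], GoSafeOpt [2] and contextual GoSafeOpt [1] guarantee safety for a context that stays fixed during an episode. Switching among limit-cycle gaits is analyzed by Veer et al. [5] and by Veer and Poulakakis [4]. The latter use Lyapunov functions of the individual gaits and restrict the average dwell time. Our results require neither, but they concern linear error dynamics.

**Periodic approximation of worst-case switching.** The worst-case growth rate of a switched linear system is the logarithm of its joint spectral radius. It is the supremum of the periodic growth rates [6], although this supremum need not be attained [7]. Bochi's inequality [8] gives an error $C(d)/n$ for periods up to $n$, and Breuillard's version [9] gives $C(d)=O(d^3\log d)$. Morris [10] proves superpolynomial convergence for each fixed finite family, with constants that depend on the family. A uniform bound on transients, conjectured by Epperlein and Wirth [11], was recently established by Colbrook and Stepaniants [12].

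For time-varying sector gains, Pyatnitskiy and Rapoport [13] relate the loss of absolute stability to periodic motions. For nonnegative matrices with independently chosen rows or columns, Blondel and Nesterov [14] show that period one suffices. Without a sign condition, cancellations make this false. The closest tool for handling them is Rump's comparison of cycle products with the sign-real spectral radius [15], of which our Lemma 1 is a weak variant. We know of no earlier bound on the period that is logarithmic in the size of a signed system.

## 3 Problem Setting

**Error dynamics with switches.** Let $s_t\in\mathbb R^d$ be the deviation from a nominal gait of period $p_0\ge1$, including all unmeasured states. For gains $\theta\in\Theta$, we consider

$$
s_t=A_t(z_t)\,s_{t-1}+B_tw_t(z_t),\qquad y_t=Cs_t,\qquad s_0=0,
$$

$$
A_t(z)=A_t+\sum_{i=1}^R z_i\,u_{t,i}v_{t,i}^\top,\qquad z\in\{0,1\}^R. \tag{1}
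$$

Here, $y_t$ is the tracking error and $w_t$ is the torque mismatch. All coefficients are $p_0$-periodic in $t$ and may depend on $\theta$ in any way. The matrices $A_t$ are arbitrary, so they can contain the impacts of the nominal gait. Each switch adds or removes one scalar feedback force.

**Periodic and non-periodic contexts.** A *schedule* is a sequence $z=(z_t)_{t\ge1}$. We write $\mathcal Z_\infty$ for all schedules. For a multiple $p$ of $p_0$, we write $\mathcal Z_p$ for the $p$-periodic ones, which we call *gaits*. Let $\Phi_z(t,s)=A_t(z_t)\cdots A_{s+1}(z_{s+1})$, with $\Phi_z(t,t)=I$, and let $\rho$ denote the spectral radius. The worst periodic and overall growth rates are

$$
\chi_p=\max_{z\in\mathcal Z_p}\frac1p\log\rho\big(\Phi_z(p,0)\big),\qquad
\chi_\infty=\limsup_{T\to\infty}\frac1T\log\max_{z\in\mathcal Z_\infty}\|\Phi_z(T,0)\|.
$$

As in [1], the constraint bounds the peak tracking error and the objective penalizes the squared error:

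$$
q(\theta,z)=\bar y-\sup_{t}\|y_t\|_\infty,\qquad
g(\theta,z)=-\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|y_t\|_\infty^2 .
$$

We denote by $g_p(\theta)$ and $g_\infty(\theta)$ the infimum of $g(\theta,\cdot)$ over $\mathcal Z_p$ and $\mathcal Z_\infty$, respectively.

**Assumptions.** Appendix A states the assumptions formally. In short, (*i*) every combination of the rank-one switches is admissible, (*ii*) the mismatch is bounded by $\bar w$, and (*iii*) the switches include perturbations of size $\kappa>0$ of the feedback gains. The stability result uses only (*i*).

## 4 From Periodic Gaits to Arbitrary Schedules

### 4.1 Folding a Schedule

**Tours.** We group time into blocks of $p$ steps and call a switch at a given step of the block a *gate*. Fast growth under some schedule yields a closed route through the gates with large gain, which we call a *tour*. A tour can extend over many blocks and may need a different setting of the gates in each of them.

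**Exchange.** If two parts of a tour both depend on the same gate, we cut and reconnect them there. Because the gate has rank one, this gives two shorter tours with nearly the same total gain. Hence, in a shortest tour of large gain, different parts depend on disjoint sets of gates.

**Folding.** A single gait can therefore serve all parts of this tour at once. We show that the additional routes opened by this gait cannot cancel the tour. A determinant inequality then converts the gain of the tour into a large spectral radius.

### 4.2 Theoretical Results

Our main theorem bounds what periodic gaits can miss.

**Theorem 1.** *Let Assumption 1 hold. For every multiple $p$ of $p_0$,*

$$
\chi_p\le\chi_\infty\le\chi_p+\Delta(p),\qquad\text{where}\qquad
\Delta(p)=\frac{12\log(6pR)+3\log d}{p}.
$$

Since (1) is affine in $z$, the rate $\chi_\infty$ does not change if $z_t$ ranges over $[0,1]^R$. The theorem therefore also covers state-dependent switching, gains that move freely in a box, and time-varying sector nonlinearities. Interval matrices are the case $R=d^2$.

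Next, we turn to the tuning problem. For $0<\lambda\le1$ and $\epsilon>0$, define

$$
\Theta_p=\{\theta\in\Theta:\ \chi_p\le-\lambda\ \text{ and }\ q(\theta,z)\ge\epsilon\ \text{ for all }z\in\mathcal Z_p\}.
$$

This set is determined by periodic gaits alone. It contains all gains that have both margins on every schedule.

**Theorem 2.** *Let Assumptions 1 to 3 hold. Let $n_0$ be the smallest positive integer with $e^{\lambda n_0/2}\ge16d\bar w/(\kappa\lambda\epsilon)$. Let $p\ge n_0$ be a multiple of $p_0$ with $\Delta(p)\le\lambda/2$, and set $\eta=2\bar y\epsilon+\bar y^2n_0/p$. Then every $\theta\in\Theta_p$ satisfies:*

1. $\chi_\infty\le-\lambda/2$, *(stability)*
2. $q(\theta,z)\ge0$ *for all* $z\in\mathcal Z_\infty$, *(safety)*
3. $g_p(\theta)-\eta\le g_\infty(\theta)\le g_p(\theta)$. *(optimality)*

*In particular, an $\eta'$-maximizer of $g_p$ over $\Theta_p$ is an $(\eta+\eta')$-maximizer of $g_\infty$ over $\Theta_p$.*

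Both theorems are proven in Appendix B. For stability and safety, it suffices to take

$$
p=O\Big(p_0+\frac1\lambda\log\Big(\frac{dR}{\lambda}\Big(2+\frac{\bar w}{\kappa\epsilon}\Big)\Big)\Big).
$$

A crude upper bound on the order is therefore enough, and the gain perturbations may be small. Any tuner that certifies membership in $\Theta_p$ over the finite context set $\mathcal Z_p$ inherits these guarantees.

## 5 Lower Bounds

The following examples are time-invariant. Multiplying all matrices by $e^{-\lambda}$ lowers every growth rate by $\lambda$. Thus, whenever a gap below exceeds $\lambda$, it gives an unstable system that passes the periodic tests with margin $\lambda$.

**Theorem 3.**

1. *For all $p\ge1$ and $N\ge3$, there is a system (1) with $R=1$ and $d=pN$ such that $\chi_p=0$ and $\chi_\infty\ge\log(N-1)/(2p)$.*
2. *For all $N\ge2$, there is a system (1) with $R=1$ and $d=2$ such that $\chi_p=0$ for all $p<N$ and $\chi_\infty\ge(\log2)/(3N)$.*
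3. *For all $d\ge2$ and $n\ge1$, there is a system of order $d$ switching between two unrestricted matrices such that $\chi_p=0$ for all $p\le n$ and $\chi_\infty\ge(d-1)/(4n)$.*
4. *For all $p,N\ge1$, there is a system of order $pN$ satisfying Assumptions 1 and 2, with $\bar w=1$ and $\chi_\infty=-\infty$, whose peak error is at most $1$ on $\mathcal Z_p$ and at least $N/2$ on some schedule.*

For $N\ge\max\{3,p\}$, part 1 gives a gap of at least $(\log d)/(8p)$. In this range, Theorem 1 is optimal up to an absolute constant. Part 2 shows that periods of order $1/\lambda$ are needed even for a single spring and even if all shorter periods are tested. Part 3 shows that general switched systems need periods of order $d/\lambda$, so no inequality for general families can imply Theorem 1. Part 4 shows that the safety statement needs Assumption 3.

## 6 Conclusion

For linear error dynamics with independent rank-one switches, periodic gaits lasting logarithmically many time constants capture the worst case over all schedules. With small gain perturbations included, they also certify the tracking constraint. Tuning for non-periodic locomotion thus reduces to a contextual problem over periodic gaits.

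**Limitations.** The results concern the model (1). Rigid impacts away from the nominal gait are not covered. A contact with three force components is covered conservatively, by three independent switches. The theorems bound the length of the gaits, while their number is $2^{pR}$, and we prove no bound on the number of experiments. The rate $\chi_p$ refers to the full state, including unmeasured modes. Finally, the constants are not optimized.

## Appendix A: Assumptions

**Assumption 1 (Independent rank-one switches).** The dynamics have the form (1) with $R\ge1$ and $p_0$-periodic coefficients. Every sequence in $\{0,1\}^R$ is a schedule.

**Assumption 2 (Bounded mismatch).** We have $\|w_t(z)\|_1\le\bar w$ for all $t$, $z$ and $\theta$.

**Assumption 3 (Gain perturbations).** For every torque coordinate $i$, error coordinate $j$ and delay $k\in\{1,\dots,p_0\}$, one of the switches adds $\kappa y_{t-k,j}$ to torque $i$. Formally, this switch has $u_t=\kappa B_t\mathbf e_i$ and $v_t=c_{j,k}$, where $\mathbf e_i$ is a standard basis vector and

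$$
c_{j,k}^\top\Phi_z(t+k-1,t)=\mathbf e_j^\top C\qquad\text{for all }t\text{ and }z.
$$

For $p_0=1$, Assumption 3 says that each entry of the gain matrix can be raised by $\kappa$. For $p_0>1$, the controller also stores the last $p_0$ errors. The stored values count towards $d$, and the perturbations count towards $R$.

## Appendix B: Proofs

### B.1 Definitions

Fix $\theta$ and $p$, and let $m=pR$. A *gate* is a pair $e=(t,i)$ with $1\le t\le p$ and $1\le i\le R$. We order the $m$ gates lexicographically. A gait is identified with the set $E$ of gates that are on, and $M_E$ denotes its transition matrix over one period.

Let $\Phi_0$ be the transition matrix with all switches off, and let $\mathsf A=\Phi_0(p,0)$. For $e=(t,i)$ and $e'=(t',i')$, define the columns of $\mathsf B$, the rows of $\mathsf C$ and the entries of $\mathsf D$ by

$$
\mathsf B_e=\Phi_0(p,t)u_{t,i},\qquad
\mathsf C_e=v_{t,i}^\top\Phi_0(t-1,0),\qquad
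\mathsf D(e',e)=\begin{cases}v_{t',i'}^\top\Phi_0(t'-1,t)u_{t,i}&t'>t,\\0&\text{otherwise.}\end{cases}
$$

For gates $a<b$, let $W_E(b,a)$ be the sum of $\prod_h\mathsf D(e_h,e_{h-1})$ over all chains $a=e_0<\dots<e_n=b$ whose interior gates lie in $E$. Set $W_E(a,a)=1$. Let $P_E$ be the coordinate projection onto $E$. Expanding the product that defines $M_E$ gives

$$
M_E=\mathsf A+\mathsf BP_E(I-\mathsf DP_E)^{-1}\mathsf C
=\mathsf A+\sum_{a\le b;\ a,b\in E}\mathsf B_b\,W_E(b,a)\,\mathsf C_a. \tag{2}
$$

For $a<e<b$, separating the chains that pass through $e$ gives

$$
W_{E\cup\{e\}}(b,a)-W_{E\setminus\{e\}}(b,a)=W_E(b,e)\,W_E(e,a). \tag{3}
$$

Define $\omega(b,a)=\max_E|W_E(b,a)|$. The two factors on the right of (3) depend on disjoint sets of gates, so they can be maximized together. Hence

$$
\omega(b,e)\,\omega(e,a)\le2\,\omega(b,a)\qquad\text{for }a\le e\le b, \tag{4}
$$

where the cases $e=a$ and $e=b$ are trivial. Finally, for $\ell\ge1$, let

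$$
f_\ell(a,b)=\mathsf C_a\mathsf A^{\ell-1}\mathsf B_b.
$$

Throughout, $\sigma>0$ is any number with $\rho(M_E)\le\sigma$ for all $E$.

### B.2 Cycles under a Fixed Gait

The first lemma is a weak variant of Rump's inequality [15]. We include a proof.

**Lemma 1.** *Let $X\in\mathbb C^{j\times j}$ satisfy $|\det(I-X_{SS})|\le4$ for every principal submatrix $X_{SS}$. Then $|X_{21}X_{32}\cdots X_{1j}|\le(9j^2)^j$, where the product is $X_{11}$ if $j=1$.*

*Proof.* We have $\det(I-X_{SS})=\sum_{T\subseteq S}(-1)^{|T|}\det X_{TT}$. Möbius inversion gives $|\det X_{SS}|\le4\cdot2^{|S|}$.

Let $\mu^j$ be the modulus of the cycle product, and assume $\mu>0$. After a diagonal similarity, which preserves principal minors, every entry of the cycle has modulus $\mu$. In particular, every row contains such an entry.

Let $x$ have independent coordinates that are uniform on the unit circle. An open disc of radius $\delta\le1$ contains at most a fraction $\arcsin(\delta)/\pi\le\delta/2$ of this circle. Conditioning on all but one coordinate gives $\Pr(|(Xx)_i|<\mu/j)\le1/(2j)$ for each $i$. Thus, some $x$ has $|(Xx)_i|\ge\mu/j$ for all $i$.

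The diagonal matrix $U$ with $U_{ii}=x_i/(Xx)_i$ satisfies $UXx=x$ and $|U_{ii}|\le j/\mu$. Expanding $\det(I-UX)=0$ in principal minors yields

$$
1\le4\big((1+2j/\mu)^j-1\big)\le4\big(\exp(2j^2/\mu)-1\big).
$$

Therefore, $\mu\le2j^2/\log(5/4)\le9j^2$. ∎

For a set $J$ of gates, define the $m\times m$ power series

$$
G(\zeta)=\mathsf D+\sum_{\ell\ge1}f_\ell\,\zeta^\ell,\qquad
K^J(\zeta)=(I-G(\zeta)P_J)^{-1}G(\zeta)=\sum_{\ell\ge0}K^J_\ell\,\zeta^\ell .
$$

The inverse exists because $\mathsf D$ is strictly triangular. The coefficient $K^J_\ell(e',e)$ is a sum over walks from $e$ to $e'$ with interior gates in $J$ and total lag $\ell$. Each edge of a walk is an entry of $\mathsf D$, with lag $0$, or an entry of some $f_n$, with lag $n$. In particular, $K_0^J(b,a)=W_J(b,a)$ for $a<b$.

**Lemma 2.** *Let $e_1,\dots,e_j$ be distinct gates outside $J$, let $e_{j+1}=e_1$, and let $\ell_1,\dots,\ell_j\ge0$. Then*

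$$
\prod_{i=1}^j\big|K^J_{\ell_i}(e_{i+1},e_i)\big|\le(54m^2)^j\,(2d^2\sigma)^{\ell_1+\dots+\ell_j}.
$$

*Proof.* Taking both Schur complements of

$$
\begin{pmatrix}I-\zeta\mathsf A&-\mathsf BP_E\\-\zeta\mathsf C&I-\mathsf DP_E\end{pmatrix}
$$

and using (2) gives $\det(I-\zeta M_E)=\det(I-\zeta\mathsf A)\det(I-GP_E)$. For $S$ disjoint from $J$, we have $I-GP_{J\cup S}=(I-GP_J)(I-K^JP_S)$. Hence

$$
\det\big(I-K^J(\zeta)_{SS}\big)=\frac{\det(I-\zeta M_{J\cup S})}{\det(I-\zeta M_J)}. \tag{5}
$$

Substituting $G=\mathsf D+\zeta\mathsf C(I-\zeta\mathsf A)^{-1}\mathsf B$ into the definition of $K^J$ gives the usual closed-loop realization

$$
K^J(\zeta)=(I-\mathsf DP_J)^{-1}\Big(\mathsf D+\zeta\,\mathsf C(I-\zeta M_J)^{-1}\mathsf B(I-P_J\mathsf D)^{-1}\Big).
$$

So each entry of $K^J$ has the form $h=Q/\det(I-\zeta M_J)$, where $Q$ is a polynomial of degree at most $d$.

Let $\xi=1/(2d\sigma)$. For $|\zeta|\le\xi$ and all $E$,

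$$
\tfrac12\le\big(1-\tfrac1{2d}\big)^d\le|\det(I-\zeta M_E)|\le\big(1+\tfrac1{2d}\big)^d\le2.
$$

By (5) and Lemma 1,

$$
\prod_{i=1}^j\big|K^J(\zeta)(e_{i+1},e_i)\big|\le(9m^2)^j\qquad\text{for }|\zeta|=\xi. \tag{6}
$$

Let $\mathcal M(h)$ be the geometric mean of $|h|$ on the circle $|\zeta|=\xi$, that is, its Mahler measure. The denominator of $h$ equals $1$ at the origin and has no zero in the disc. For $Q=c\prod_n(\zeta-\zeta_n)$, Jensen's formula therefore gives

$$
\mathcal M(h)=|c|\prod_n\max\{\xi,|\zeta_n|\}.
$$

On the smaller circle $|\zeta|=\xi/d$, it follows that $|h|\le2(1+1/d)^d\mathcal M(h)\le6\mathcal M(h)$. By Cauchy's estimate, the $\ell$-th coefficient of $h$ has modulus at most $6\mathcal M(h)(2d^2\sigma)^\ell$.

We multiply these bounds over the $j$ entries. Since $\mathcal M$ is multiplicative, the product of their Mahler measures is at most $(9m^2)^j$ by (6). ∎

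### B.3 Choice of a Tour

Let

$$
\hat\rho=\exp(p\chi_\infty)=\lim_{T\to\infty}\max_{E_1,\dots,E_T}\|M_{E_T}\cdots M_{E_1}\|^{1/T},
$$

and set

$$
r=\hat\rho/3,\qquad\Gamma=32m^5d,\qquad H=128m^3.
$$

In this subsection and the next, we assume $r\ge2d\sigma$.

A *visit* is a pair of gates $a\le b$, called its entry and exit. A *tour* $\tau$ is a cyclic sequence of $k\ge1$ visits $(a_\alpha,b_\alpha)$, indexed modulo $k$, together with lags $\ell_\alpha\ge1$. The passage from $b_\alpha$ to $a_{\alpha+1}$ is *jump* $\alpha$. Gates may repeat. The length, weight and value of a tour are

$$
|\tau|=\sum_\alpha\ell_\alpha,\qquad
\operatorname{wt}(\tau)=\prod_\alpha\omega(b_\alpha,a_\alpha)\,|f_{\ell_\alpha}(a_{\alpha+1},b_\alpha)|,\qquad
\operatorname{val}(\tau)=\Gamma^k r^{-|\tau|}\operatorname{wt}(\tau).
$$

**Lemma 3.** *Some tour has length at most $md$ and value at least $1$.*

*Proof.* Since $\mathsf A=M_\emptyset$, we have $\rho(\mathsf A/r)\le1/(2d)$. The non-leading coefficients of the characteristic polynomial of $\mathsf A/r$ thus have total modulus at most $(1+\frac1{2d})^d-1<1$. By the Cayley–Hamilton theorem, $\sup_\ell|f_\ell(a,b)|r^{-\ell}$ is attained at some $\ell\le d$.

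In the complete directed graph on the gates, including loops, give the edge $a\to a'$ the weight

$$
\Gamma\max_{b\ge a,\ 1\le\ell\le d}\omega(b,a)\,|f_\ell(a',b)|\,r^{-\ell}.
$$

Suppose the lemma fails. Then the product of the weights along every simple cycle is less than $1$. Deleting cycles shows that the products along all walks are bounded by a common constant.

Expand $M_{E_T}\cdots M_{E_1}$ by (2). A term that uses visits $(a_\alpha,b_\alpha)$ in blocks $t_1<\dots<t_k$, and $\mathsf A$ elsewhere, equals

$$
\mathsf A^{T-t_k}\mathsf B_{b_k}W_{E_{t_k}}(b_k,a_k)
\Big(\prod_{\alpha<k}f_{t_{\alpha+1}-t_\alpha}(a_{\alpha+1},b_\alpha)\,W_{E_{t_\alpha}}(b_\alpha,a_\alpha)\Big)
\mathsf C_{a_1}\mathsf A^{t_1-1}.
$$

By the bound on walks and $\rho(\mathsf A)<r$, its norm is at most $c\,\Gamma^{-k}r^T$, where $c$ depends only on the system and on $p$. The same holds for the term $\mathsf A^T$, with $k=0$. There are at most $\binom Tkm^{2k}$ terms with $k$ visits. The product therefore has norm at most $c(1+m^2/\Gamma)^Tr^T\le c(2r)^T$. This contradicts $\hat\rho=3r>0$. ∎

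Let $\Lambda$ be the least length of a tour with value at least $1/H$. By Lemma 3, $\Lambda\le md$. Among the finitely many tours of length $\Lambda$, fix a tour $\tau^*$ of maximal value $V$. Then $V\ge1/H$.

Suppose that a gate $e$ satisfies $a_\alpha\le e\le b_\alpha$ and $a_\beta\le e\le b_\beta$ for two visits $\alpha\ne\beta$ of a tour $\tau$. The *marked value* of $\tau$ at $(\alpha,\beta,e)$ is obtained from $\operatorname{val}(\tau)$ by replacing the factor $\omega(b_\alpha,a_\alpha)$ with $\omega(b_\alpha,e)\,\omega(e,a_\alpha)$, and likewise for $\beta$.

**Lemma 4 (Exchange).** *Every marked value of every tour of length $\Lambda$ is less than $4V/H$.*

*Proof.* Exchange the exits of the two visits, so that they become $(a_\alpha,b_\beta)$ and $(a_\beta,b_\alpha)$. This splits the tour in two. One part contains the jumps $\beta,\dots,\alpha-1$, and the other contains the jumps $\alpha,\dots,\beta-1$. The total length and the total number of visits are unchanged.

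By two applications of (4), the product of the two values is at least a quarter of the marked value. Both tours are shorter than $\Lambda$, so each has value less than $1/H$. The marked value is therefore less than $4/H^2\le4V/H$. ∎

### B.4 Folding

From now on, $k,a_\alpha,b_\alpha,\ell_\alpha$ refer to $\tau^*$. Write $\omega_\alpha=\omega(b_\alpha,a_\alpha)$ and $F_\alpha=|f_{\ell_\alpha}(a_{\alpha+1},b_\alpha)|$. These numbers are positive because $V>0$.

**Lemma 5.** *Different visits of $\tau^*$ share no entry or exit gate. Moreover, there is a set $J$ containing none of these gates such that, for all $\alpha$,*

$$
|W_J(b_\alpha,a_\alpha)|\ge\omega_\alpha/2,\qquad
\big|K^J_{\ell_\alpha}(a_{\alpha+1},b_\alpha)\big|\ge F_\alpha/2.
$$

*Proof.* Call a gate $e$ *heavy* for visit $\alpha$ if $a_\alpha\le e\le b_\alpha$ and

$$
\omega(b_\alpha,e)\,\omega(e,a_\alpha)\ge\frac{\omega_\alpha}{2m}.
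$$

The entry and exit of a visit are heavy for it. A gate that is heavy for two visits would give a marked value of at least $V/(4m^2)>4V/H$. By Lemma 4, the sets of heavy gates are pairwise disjoint. This proves the first claim.

**Visits.** Choose $E_\alpha$ with $|W_{E_\alpha}(b_\alpha,a_\alpha)|=\omega_\alpha$. Let $J$ be the union over $\alpha$ of those gates of $E_\alpha$ that are heavy for $\alpha$ and lie strictly between $a_\alpha$ and $b_\alpha$. By disjointness, $J$ contains no entry or exit. For the same reason, strictly between $a_\alpha$ and $b_\alpha$, the sets $J$ and $E_\alpha$ differ only in gates that are not heavy for $\alpha$.

Change these gates one at a time. By (3), each change alters $W(b_\alpha,a_\alpha)$ by less than $\omega_\alpha/(2m)$. There are at most $m$ changes, which proves the first inequality.

**Jumps.** Fix $\alpha$. In the walk expansion of $K^J_{\ell_\alpha}(a_{\alpha+1},b_\alpha)$, collect the maximal runs of $\mathsf D$-edges. This writes the coefficient as a sum of terms

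$$
X=W_J(a_{\alpha+1},a')\;f_{n_j}(a',b^j)\,W_J(b^j,a^j)\cdots W_J(b^1,a^1)\,f_{n_0}(a^1,b')\;W_J(b',b_\alpha).
$$

The terms are indexed by:

- a gate $b'\ge b_\alpha$ in $J\cup\{b_\alpha\}$ and a gate $a'\le a_{\alpha+1}$ in $J\cup\{a_{\alpha+1}\}$;
- $j\ge0$ intermediate visits $(a^h,b^h)$ with gates in $J$;
- positive lags $n_0,\dots,n_j$ with sum $\ell_\alpha$.

For $j=0$, the middle factor is $f_{\ell_\alpha}(a',b')$. The *main term* has $j=0$, $b'=b_\alpha$ and $a'=a_{\alpha+1}$, and its modulus is $F_\alpha$.

Each term defines a tour $\tau_X$ of length $\Lambda$ with $k+j$ visits. We obtain it from $\tau^*$ by moving the exit of visit $\alpha$ to $b'$, moving the entry of visit $\alpha+1$ to $a'$, and inserting the intermediate visits with the given lags. Two applications of (4) give

$$
\operatorname{val}(\tau_X)\ge\frac{\Gamma^j|X|}{4F_\alpha}\,V.
$$

This also holds for $k=1$, when both moves extend the same visit.

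*Terms with $j\ge1$.* By the maximality of $V$, we have $|X|\le4\Gamma^{-j}F_\alpha$. Since $\ell_\alpha\le md$, there are at most $m^2(m^3d)^j$ terms with a given $j$. Their total modulus is at most

$$
4m^2F_\alpha\sum_{j\ge1}(32m^2)^{-j}\le F_\alpha/4.
$$

*Other terms with $j=0$.* First suppose that $b'\ne b_\alpha$. Then $b'\in J$, so $b'$ is heavy for some visit $\beta$ of $\tau^*$. Since $b'>b_\alpha$, we have $\beta\ne\alpha$ and hence $k\ge2$. Mark $\tau_X$ at $(\alpha,\beta,b')$. By (4) and heaviness, the affected visits contribute as follows:

- Visit $\alpha$ contributes $\omega(b',a_\alpha)\ge\omega(b',b_\alpha)\,\omega_\alpha/2$.
- If $\beta\ne\alpha+1$, visit $\beta$ contributes at least $\omega_\beta/(2m)$, and visit $\alpha+1$ contributes at least $\omega_{\alpha+1}\,\omega(a_{\alpha+1},a')/2$.
- If $\beta=\alpha+1$, this visit contributes $\omega(b_\beta,b')\,\omega(b',a')\ge\omega_\beta\,\omega(a_{\alpha+1},a')/(4m)$.

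In both cases, the marked value is at least $V|X|/(8mF_\alpha)$.

Now suppose that $b'=b_\alpha$ and $a'\ne a_{\alpha+1}$. Then $a'\in J$ is heavy for some visit $\beta$, and $\beta\ne\alpha+1$ because $a'<a_{\alpha+1}$. Mark $\tau_X$ at $(\alpha+1,\beta,a')$. Visit $\alpha+1$ contributes at least $\omega_{\alpha+1}\,\omega(a_{\alpha+1},a')/2$, and visit $\beta$ contributes at least $\omega_\beta/(2m)$. The same lower bound on the marked value follows.

Lemma 4 now gives $|X|\le32mF_\alpha/H=F_\alpha/(4m^2)$. There are at most $m^2$ such terms, so their total modulus is at most $F_\alpha/4$.

Altogether, the terms other than the main one have total modulus at most $F_\alpha/2$. This proves the second inequality. ∎

### B.5 Proof of Theorem 1

The inequality $\chi_p\le\chi_\infty$ follows by repeating a gait. For the other inequality, we show that

$$
\hat\rho\le(6m)^{12}d^3\sigma. \tag{7}
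$$

If $r<2d\sigma$, this is immediate. Otherwise, take $\tau^*$ and $J$ as above. List the gates $a_1,b_1,\dots,a_k,b_k$, omitting $b_\alpha$ whenever it equals $a_\alpha$. By Lemma 5, this is a cycle of at most $2k$ distinct gates outside $J$.

Assign lag $0$ to each step from $a_\alpha$ to $b_\alpha\ne a_\alpha$, and lag $\ell_\alpha$ to each step from $b_\alpha$ to $a_{\alpha+1}$. The omitted steps have $\omega_\alpha=1$. Lemmas 5 and 2 give

$$
4^{-k}\operatorname{wt}(\tau^*)\le(54m^2)^{2k}(2d^2\sigma)^\Lambda.
$$

On the other hand, $V\ge1/H$ means that $r^\Lambda\le H\Gamma^k\operatorname{wt}(\tau^*)$. Since $1\le k\le\Lambda$, taking $\Lambda$-th roots yields

$$
r\le H\cdot\Gamma\cdot4\cdot(54m^2)^2\cdot2d^2\sigma=2^{15}\cdot54^2\,m^{12}d^3\sigma.
$$

As $3\cdot2^{15}\cdot54^2<6^{12}$, this proves (7). Finally, let $\sigma$ decrease to $\exp(p\chi_p)$, take logarithms and divide by $p$. ∎

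### B.6 Proof of Theorem 2

Stability follows from Theorem 1. The other two claims rest on a bound for the memory of the system.

**Memory.** Fix a schedule $z$, times $t\ge s\ge1$, and coordinates $i,j$. Choose $k\in\{1,\dots,p_0\}$ such that $L=t+k-s$ is a multiple of $p_0$. Let $z^1$ and $z^0$ agree with $z$, except that the switch $(i,j,k)$ of Assumption 3 is on, respectively off, at time $s$. Then

$$
\kappa\,\mathbf e_j^\top C\Phi_z(t,s)B_s\mathbf e_i
=\operatorname{tr}\Phi_{z^1}(t+k-1,s-1)-\operatorname{tr}\Phi_{z^0}(t+k-1,s-1).
$$

Up to a cyclic rotation of its factors, each matrix on the right is the transition matrix of an $L$-periodic gait. Its spectral radius is therefore at most $\exp(L\chi_\infty)\le e^{-\lambda(t-s)/2}$. Hence, every entry of $C\Phi_z(t,s)B_s$ has modulus at most $(2d/\kappa)e^{-\lambda(t-s)/2}$.

We have

$$
y_t=\sum_{s=1}^tC\Phi_z(t,s)B_sw_s(z_s).
$$

Since $1-e^{-\lambda/2}\ge\lambda/4$, the terms with $t-s\ge n_0$ have total norm at most

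$$
\frac{8d\bar w}{\kappa\lambda}e^{-\lambda n_0/2}\le\frac\epsilon2.
$$

For $t\ge n_0$, the remaining terms depend only on $t$ modulo $p_0$ and on the last $n_0$ values of the schedule. Two errors for which these data agree thus differ by at most $\epsilon$.

**Safety.** Fix $z$ and $t$. If $t\le p$, some gait in $\mathcal Z_p$ agrees with $z$ up to time $t$ and produces the same error. If $t>p$, take the gait that agrees with $z$ at times $t-p+1,\dots,t$. Its error at time $t$ has norm at most $\bar y-\epsilon$. Since $p\ge n_0$, the memory bound gives $\|y_t\|_\infty\le\bar y$.

**Optimality.** Clearly $g_\infty\le g_p$. Fix $z$ and divide time into consecutive blocks of length $p$. For a given block, let $z'\in\mathcal Z_p$ agree with $z$ on it. Since $\chi_p<0$, the error under $z'$ converges to a $p$-periodic sequence $y'$. This sequence is bounded by $\bar y$ and has mean squared norm $-g(\theta,z')\le-g_p(\theta)$.

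Let $t$ lie in the block, beyond its first $n_0$ steps. Compare time $t$ under $z$ with time $t+np$ under $z'$, and let $n\to\infty$. The memory bound gives $\|y_t-y'_t\|_\infty\le\epsilon$, so

$$
\|y_t\|_\infty^2\le\|y'_t\|_\infty^2+2\bar y\epsilon.
$$

On the first $n_0$ steps, safety gives $\|y_t\|_\infty^2\le\bar y^2$. The mean squared error on every block is therefore at most $-g_p(\theta)+\eta$. Hence $g(\theta,z)\ge g_p(\theta)-\eta$. The final statement of the theorem follows by applying claim 3 to every $\theta\in\Theta_p$. ∎

### B.7 Proof of Theorem 3

**Part 1.** Define $c_j$ by $1-\sum_{j=1}^Nc_j\zeta^j=(1-\zeta)^N$, and consider

$$
x_t=z_t\sum_{j=1}^Nc_jx_{t-jp}.
$$

With the last $pN$ values as the state, this has the form (1) with $R=1$. The residue classes of $t$ modulo $p$ evolve independently. A $p$-periodic schedule is constant on each class, so all eigenvalues over one period are $0$ or $1$. The value $1$ occurs for $z\equiv1$, so $\chi_p=0$.

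Now switch on for $p$ steps and off for $p$ steps, alternately. In each class, every other value vanishes. The remaining values, which are $2p$ steps apart, obey

$$
\tilde x_n=-\sum_{i=1}^{\lfloor N/2\rfloor}\binom N{2i}\tilde x_{n-i}.
$$

The $\lfloor N/2\rfloor$ characteristic roots sum to $-\binom N2$. One of them therefore has modulus at least $N-1$.

**Part 2.** We use a discrete version of the classical parametrically excited oscillator,

$$
x_{t+1}=2\cos(\varphi_{z_t})\,x_t-x_{t-1},\qquad\varphi_0=\frac\pi{4N},\quad\varphi_1=\frac\pi{2N}.
$$

Its two matrices $A(0)$ and $A(1)$ have determinant one and differ by rank one. If $n\varphi_z=\pi/2$, then $A(z)^n=(A(z)-\cos\varphi_z\,I)/\sin\varphi_z$. Hence

$$
\big|\operatorname{tr}\big(A(0)^{2N}A(1)^N\big)\big|
=\frac{2(1-\cos\varphi_0\cos\varphi_1)}{\sin\varphi_0\sin\varphi_1}=\nu+\nu^{-1},\qquad
\nu=\frac{\tan(\varphi_1/2)}{\tan(\varphi_0/2)}\ge2.
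$$

This gives $\chi_\infty\ge(\log2)/(3N)$.

Suppose that a $p$-periodic gait has spectral radius greater than one. Since the determinant is one, there is a nonzero real solution on $\mathbb Z$ with $x_{t+p}=\mu x_t$, where $\mu$ is real and $|\mu|>1$. A nonnegative solution on $\mathbb Z$ is concave and hence constant, so this solution takes both signs.

Its sign pattern has period $2p$. After a shift, we thus have $x_1,\dots,x_L>0$ and $x_0,x_{L+1}\le0$ for some $1\le L\le2p-1$. With $\psi_t=\sin(\pi t/(L+1))$,

$$
2\cos\varphi_1\sum_{t=1}^L\psi_tx_t\le\sum_{t=1}^L\psi_t(x_{t+1}+x_{t-1})\le2\cos\frac\pi{L+1}\sum_{t=1}^L\psi_tx_t.
$$

It follows that $L+1\ge2N$, so $p\ge N$. Therefore, $\chi_p=0$ for all $p<N$.

**Part 3.** Let $S$ be the $d\times d$ lower shift, and set

$$
X=\exp(S),\qquad Y=(d-1)!\,n^{1-d}\,\mathbf e_1\mathbf e_d^\top.
$$

Powers of $X$ have spectral radius one. Any other product is a cyclic rotation of $X^{t_1}Y\cdots X^{t_k}Y$ with $t_i\ge0$. Since $\mathbf e_d^\top X^t\mathbf e_1=t^{d-1}/(d-1)!$, its spectral radius is $\prod_i(t_i/n)^{d-1}$. This is at most one for products of length at most $n$. In contrast, $\rho(X^{3n}Y)=3^{d-1}$, which gives

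$$
\chi_\infty\ge\frac{(d-1)\log3}{3n+1}\ge\frac{d-1}{4n}.
$$

**Part 4.** Let the state be a shift register of length $pN$ driven by $w_t=z_t$, with $u_{t,1}=0$. Let

$$
y_t=\sum_{j=0}^{N-1}(-1)^jz_{t-jp},
$$

where $z_t=0$ for $t\le0$. The state matrix is nilpotent, so $\chi_\infty=-\infty$. For a $p$-periodic schedule, $y_t\in\{0,1\}$. For the schedule that alternates between $p$ steps on and $p$ steps off, $y_t$ reaches $\lceil N/2\rceil$. ∎
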